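\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\newcommand{\A}{\mathscr{A}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Sm}{\mathscr{S}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A summability threshold for the strong convergence of proximal A-NID regularization under the \L{}ojasiewicz inequality}
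\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive nonlinear isotropic diffusion (A-NID) method of Hahn, Rigaud and Schm\"ahl treats a linear inverse problem by a descent in which a total variation term with nonincreasing weight $\omega_n$ gives way to a nonconvex penalty. We study it in $L_2$, with a proximal step for the total variation. For convergent penalties with bounded Hessians and summable increments, the iterates are relatively compact and accumulate only at stationary points. If moreover the penalties converge summably to an analytic limit, such as that of Perona and Malik, and the step size is below an explicit bound, then the whole sequence converges strongly for every datum provided that $\sum\kappa(\omega_n)<\infty$. Here $\kappa$ is a modulus attached to the forward operator. For computerized tomography and denoising the condition reads $\sum\omega_n<\infty$. For these two problems, no other vanishing weights ensure convergence for all limit functionals with the \L{}ojasiewicz property, and no positive vanishing weights do so for all bounded operators.
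\end{abstract}

\section{Introduction}

In computerized tomography (CT) and in image restoration, an image $f$ on a domain $\Omega$ has to be recovered from noisy measurements
\[
g\approx \A f,
\]
where $\A$ is a bounded linear operator from $L_2(\Omega)$ into a Hilbert space $\Y$. Since the inversion is usually unstable, one adds a penalty to the least-squares misfit. Total variation (TV) \cite{ROF,AV} is the classical convex penalty for images with edges. Nonconvex penalties derived from the diffusion model of Perona and Malik \cite{PM} can give sharper edges, but the outcome of a descent then depends on its starting point.

Hahn, Rigaud and Schm\"ahl \cite{HRS} combine the two. At iteration $n$, their A-NID method makes one descent step for
\begin{equation}\label{eq:Tn}
\T_n(f)=\frac12\|\A f-g\|^2+\frac\alpha2\|f\|^2+\omega_nJ(f)+(1-\omega_n)\Reg_n(f),
\end{equation}
where
\[
J(f)=\beta\int_\Omega\sqrt{\varepsilon+|\nabla f|^2},\qquad
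\Reg_n(f)=\sum_{k=1}^K\frac{\gamma_k}{2}\int_\Omega p_{k,n}\big(|\nabla_{\sigma_k}f|^2\big).
\]
Here $\nabla_\sigma f=\nabla G_\sigma*f$ is the Gaussian-smoothed gradient of \cite{CLMC}, and the \emph{switching function} $\omega_n$ decreases to a limit $\omega_*\ge0$. The method thus follows the principle of graduated nonconvexity \cite{BZ}.

The main convergence result \cite[Theorem 4.2]{HRS} asserts that the iterates are bounded and that the descent directions tend to zero. It does not identify the accumulation points, and it leaves open whether the iterates converge. One of its hypotheses is an inequality involving the iterates themselves. Another is the uniform $H^1$-coercivity of the functionals without TV term. The latter cannot hold for locally uniformly bounded penalties, since these functionals are then uniformly bounded on balls of $L_2(\Omega)$. Furthermore, an explicit step from $f_0=0$ gives a multiple of $\A^*g$, at which $J$ may be infinite. We therefore keep the functionals \eqref{eq:Tn} and the Armijo rule of \cite{HRS}, but work in $L_2(\Omega)$ and treat $J$ by a proximal step.

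\subsection{Varying functionals and the \L{}ojasiewicz inequality}

For a fixed nonconvex functional, convergence of a descent sequence is commonly derived from a \L{}ojasiewicz inequality, see \cite{ABS} and, for Hilbert spaces and inexact steps, \cite{FGP}. Huang and Tak\'a\v{c} \cite{HT} and Chill and Jendoubi \cite{CJ} allow a forcing term whose norm decays sufficiently fast. For varying objectives, Fernsel, Kereta and Denker \cite{FKD} prove that the accumulation points of a graduated scheme are stationary. Tao \cite{Tao} obtains whole-sequence convergence for variable smoothing from a Kurdyka--\L{}ojasiewicz property of a lifted potential.

The closest results on a varying penalty weight concern convex problems. Fest et al.\ \cite{Fest} prove that the proximal gradient method converges in finite dimensions when the weights approach a positive limit summably. Attouch, Cabot and Czarnecki \cite[Corollary 2.4]{ACC} obtain weak ergodic convergence of monotone flows with an integrable weight, under a finiteness condition on the penalty. Slowly vanishing weights are known to select a minimizer of the penalty among the solutions of the limit problem \cite{Cabot,ACC}.

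The complete switch $\omega_*=0$ presents a further difficulty. The limit functional has no TV term, and for noisy data its stationary points may have infinite total variation. The TV force in the iteration then need not be of order $\omega_n$ in $L_2(\Omega)$, so that it cannot be treated as a summable error.

\subsection{Our results}

The assumptions (H1)--(H3) on the weights and penalties are given in Section \ref{sec:functional}. They can be checked before the iteration is run. We write $\T_*$ for the limit of the functionals \eqref{eq:Tn}.

In Section \ref{sec:descent} we show that, under (H1) and (H2), the iterates are relatively compact in $L_2(\Omega)$ and accumulate only at stationary points of $\T_*$. This holds for all $\A$ and $g$, for all $\omega_*\in[0,1]$, and also for the exact total variation $\varepsilon=0$.

Our main result is Theorem \ref{thm:main}. Let (H1)--(H3) hold, let $\omega_*=0$, and let $\T_*$ satisfy the \L{}ojasiewicz inequality, as it does for every $g$ if the limit penalty is analytic. If the step sizes do not exceed the inverse Lipschitz constant of the gradient of the smooth part, then the whole sequence converges strongly as soon as
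\[
\sum_n\kappa(\omega_n)<\infty .
\]
The modulus $\kappa$ is independent of $g$ and tends to zero at the origin for every bounded $\A$. The idea is to split off the linear response to the TV force. This response may decay slowly, but the nonconvex term only sees its smoothed gradient, which is summable. The theorem also covers $\omega_*>0$ with $\sum(\omega_n-\omega_*)<\infty$. In that case we verify the \L{}ojasiewicz inequality for analytic penalties, $\varepsilon>0$, smooth domains and smoothing operators.

In Section \ref{sec:ct} we find that $\kappa(s)\le Cs$ for CT and denoising. For these two problems and $\omega_*=0$, the condition $\sum\omega_n<\infty$ is \emph{necessary and sufficient} for convergence throughout the class of \L{}ojasiewicz limit functionals. We also show that the dependence on $\A$ cannot be removed. Both negative results use a double-well penalty, and we do not claim them for the Perona--Malik penalty.

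\section{Properties of the A-NID functional}\label{sec:functional}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\alpha,\beta,\gamma_k,\sigma_k>0$ and $\varepsilon\ge0$. All spaces are real, $\|\cdot\|$ denotes Hilbert space and operator norms, and $BV$ stands for $BV(\Omega)\cap L_2(\Omega)$. Functions are extended by zero before convolution. We put
\[
Df=(\nabla_{\sigma_1}f,\dots,\nabla_{\sigma_K}f),\qquad P_n(y)=\sum_{k=1}^K\frac{\gamma_k}2p_{k,n}(|y_k|^2),\qquad B=\A^*\A+\alpha I,
\]
so that $\Reg_n(f)=\int_\Omega P_n(Df)$. The following two assumptions are always in force.
\begin{enumerate}[label=(H\arabic*)]
\item The sequence $\omega_n\in[0,1]$ is nonincreasing, with limit $\omega_*$.
\item The $P_n$ are nonnegative, have $\ell$-Lipschitz gradients and converge pointwise to some $P$. Moreover $P_{n+1}(y)\le P_n(y)+b_n(1+|y|^2)$ with $b_n\ge0$ and $\sum b_n<\infty$.
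\end{enumerate}
For the convergence of the whole sequence we shall also use:
\begin{enumerate}[label=(H\arabic*),start=3]
\item For each $r>0$, the sequence $\delta_n(r)=\sup_{m\ge n}\sup_{|y|\le r}|\nabla P_m(y)-\nabla P(y)|$ is summable.
\end{enumerate}
For instance, the Perona--Malik penalties $p_{k,n}(s)=\lambda_{k,n}^2\log(1+s/\lambda_{k,n}^2)$ satisfy (H2) if each threshold $\lambda_{k,n}>0$ tends monotonically to some $\lambda_k>0$. They satisfy (H3) if in addition $\sum_n|\lambda_{k,n}-\lambda_k|<\infty$, and $P$ is real analytic.

As in \cite{AV}, we define $J$ on all of $L_2(\Omega)$ by
\begin{equation}\label{eq:J}
J(f)=\beta\sup\Big\{\int_\Omega\Big(-f\divergence z+\sqrt{\varepsilon(1-|z|^2)}\Big):\ z\in C^1_c(\Omega,\R^d),\ |z|\le1\Big\}.
\end{equation}
This functional is convex and lower semicontinuous, has domain $BV$, satisfies $J\ge\beta\TV$, and equals the integral given above on $W^{1,1}(\Omega)\cap L_2(\Omega)$. We use the convention $0\cdot J=0$.

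Let $\Reg(f)=\int_\Omega P(Df)$, and let $\T_*$ be \eqref{eq:Tn} with $\omega_*,\Reg$ in place of $\omega_n,\Reg_n$. Denote by $\Sm_n$ the sum of the three terms of $\T_n$ other than $\omega_nJ$, and set $\partial\T_n=\Sm_n'+\partial(\omega_nJ)$. We define $\Sm_*$ and $\partial\T_*$ in the same way, and call $f$ \emph{stationary} if $0\in\partial\T_*(f)$.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}[label=\arabic*)]
\item $D$ and its $L_2$-adjoint $D^*$ are compact from $L_2$ into every $C^m(\overline\Omega)$, and $D$ is injective.
\item $0\le\Reg_n(f)\le C(1+\|f\|^2)$. The gradients $\Sm_n'$ and $\Sm_*'$ are Lipschitz with constant $L:=\|\A\|^2+\alpha+\ell\|D\|^2$.
\item If $u_l\rightharpoonup u$ and $n_l\to\infty$, then $\Reg_{n_l}(u_l)\to\Reg(u)$, and $\Reg_{n_l}'(u_l)\to\Reg'(u)$ strongly.
\item If $\omega\ge0$ and $\zeta\in\partial(\omega J)(f)$, then $|\ip{\zeta}{\phi}|\le\omega\beta\TV(\phi)$ for all $\phi\in BV$.
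\end{enumerate}
\end{lemma}
\begin{proof}
The kernels of $D$ and $D^*$ are smooth, which gives compactness. If $\nabla G_\sigma*f$ vanishes on $\Omega$, it vanishes on $\R^d$ by analyticity, and the Fourier transform shows that $f=0$.

Since $P_n$ is even, $\nabla P_n(0)=0$. Thus $P_n(y)\le C(1+|y|^2)$, and $P_n\to P$ in $C^1_{\mathrm{loc}}$ by the Arzel\`a--Ascoli theorem. Together with $\Reg_n'(f)=D^*\nabla P_n(Df)$ and 1), this gives 2) and 3). Finally, \eqref{eq:J} implies $J(f\pm\phi)\le J(f)+\beta\TV(\phi)$, and 4) follows.
\end{proof}

Property 4) is the familiar bound on TV subgradients in Meyer's dual norm \cite{Meyer}.

We say that $\T_*$ is a \emph{\L{}ojasiewicz functional} if for every stationary point $f_*$ there are $\vartheta\in(0,1)$ and $C_*,\rho>0$ such that
\begin{equation}\label{eq:L}
\big(\T_*(f)-\T_*(f_*)\big)^\vartheta\le C_*\dist\big(0,\partial\T_*(f)\big)
\end{equation}
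whenever $\|f-f_*\|<\rho$ and $0<\T_*(f)-\T_*(f_*)<\rho$.

\begin{theorem}\label{thm:loj}
Let $P$ be real analytic. Then $\T_*$ is a \L{}ojasiewicz functional for every $g\in\Y$ in each of the following cases:
\begin{enumerate}[label=\arabic*)]
\item $\omega_*=0$;
\item $\omega_*>0$, $\varepsilon>0$, $\partial\Omega$ is of class $C^\infty$, and $\A^*(\Y)\subset C^2(\overline\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:loj}.
\end{proof}

The range condition in 2) holds, for example, for deblurring with a smooth kernel.

\section{A proximal descent method for the A-NID model}\label{sec:descent}

We now state the method and study its accumulation points. Neither (H3) nor analyticity is needed in this section. As usual, $\prox_F(u)$ is the minimizer of $F+\frac12\|\cdot-u\|^2$.

\begin{algorithm}[ht]
\caption{Proximal A-NID}\label{alg}
\textbf{Input}: $g\in\Y$, $f_0\in BV$, $\bar t>0$, $0<\tau<1$, $0<\mu\le\frac12$
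\begin{algorithmic}
\FOR{$n=0,1,2,\dots$}
\STATE For $t>0$ let $f(t)=\prox_{t\omega_nJ}\big(f_n-t\Sm_n'(f_n)\big)$ and $v(t)=(f_n-f(t))/t$
\STATE $t_n\leftarrow$ the largest $t\in\{\bar t,\bar t\tau,\bar t\tau^2,\dots\}$ with $\T_n(f(t))\le\T_n(f_n)-\mu t\|v(t)\|^2$
\STATE $v_n\leftarrow v(t_n)$, \quad $f_{n+1}\leftarrow f_n-t_nv_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The optimality condition of the proximal step reads
\begin{equation}\label{eq:step}
v_n=\Sm_n'(f_n)+\zeta_n,\qquad\zeta_n\in\partial(\omega_nJ)(f_{n+1}).
\end{equation}
In \cite{HRS}, the TV force $\zeta_n$ is evaluated at $f_n$ instead. From \eqref{eq:step} we get
\begin{equation}\label{eq:res}
r_n:=\Sm_n'(f_{n+1})+\zeta_n\in\partial\T_n(f_{n+1}),\qquad\|r_n\|\le(1+L\bar t)\|v_n\|.
\end{equation}

\begin{theorem}\label{thm:compact}
For every $g\in\Y$ and $f_0\in BV$, Algorithm \ref{alg} has the following properties.
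\begin{enumerate}[label=\arabic*)]
\item It is well defined, and $t_n\ge\theta:=\min(\bar t,\tau/L)$. If $\bar t\le1/L$, then $t_n=\bar t$ for all $n$.
\item $\T_n(f_n)$ converges to a finite limit $T_\infty$, and $\sum\|v_n\|^2<\infty$.
\item $(f_n)_n$ is relatively compact in $L_2(\Omega)$, and $\T_*(f_n)\to T_\infty$.
\item The accumulation points form a connected set of stationary points, on which $\T_*=T_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Adding the subgradient inequality for $\omega_nJ$ at $f(t)$ to the descent lemma for $\Sm_n$ gives
\[
\T_n(f(t))\le\T_n(f_n)-t(1-Lt/2)\|v(t)\|^2 .
\]
Hence every $t\le1/L$ passes the test.

2) As $J\ge0$ and $\omega_{n+1}\le\omega_n$, we have
\[
\T_{n+1}\le\T_n+(1-\omega_{n+1})(\Reg_{n+1}-\Reg_n)+(\omega_n-\omega_{n+1})\Reg_n\le\T_n+c_n(1+\T_n),
\]
where $c_n=C(b_n+\omega_n-\omega_{n+1})$ is summable. We used (H2), Lemma \ref{lem:basic} and $\T_n\ge\frac\alpha2\|\cdot\|^2$. Thus $E_n=1+\T_n(f_n)$ satisfies
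\[
E_{n+1}\le(1+c_n)E_n-\mu\theta\|v_n\|^2 .
\]
It follows that $E_n\le E_0\exp(\sum c_m)$. Consequently $E_{n+1}\le E_n+Cc_n-\mu\theta\|v_n\|^2$, which proves 2). In particular $(f_n)_n$ is bounded and $r_n\to0$.

3) and 4) Take any subsequence along which $f_{n+1}\rightharpoonup f_*$. The limits below are taken along it. The functionals
\[
\Phi_n=\T_n-(1-\omega_n)\Reg_n,\qquad\Phi_*=\T_*-(1-\omega_*)\Reg
\]
are $\alpha$-strongly convex and satisfy $\Phi_*\le\Phi_{n+1}\le\Phi_n$. By \eqref{eq:res} and Lemma \ref{lem:basic}, the subgradients $\xi_n=r_n-(1-\omega_n)\Reg_n'(f_{n+1})\in\partial\Phi_n(f_{n+1})$ converge strongly to $\xi_*=-(1-\omega_*)\Reg'(f_*)$. Weak lower semicontinuity and the subgradient inequality give, for $\phi\in BV$,
\[
\Phi_*(f_*)\le\liminf\Phi_*(f_{n+1})\le\limsup\Phi_n(f_{n+1})\le\Phi_*(\phi)-\ip{\xi_*}{\phi-f_*}.
\]
This extends to all $\phi\in L_2(\Omega)$: trivially if $\omega_*>0$, and by density if $\omega_*=0$, since $\Phi_*$ is then continuous. Hence $\xi_*\in\partial\Phi_*(f_*)$, which means that $f_*$ is stationary. The choice $\phi=f_*$ shows that $\Phi_*(f_{n+1})$ and $\Phi_n(f_{n+1})$ both tend to $\Phi_*(f_*)$. By strong convexity,
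\[
\frac\alpha2\|f_{n+1}-f_*\|^2\le\Phi_*(f_{n+1})-\Phi_*(f_*)-\ip{\xi_*}{f_{n+1}-f_*}\to0 .
\]
Moreover, $\T_*(f_{n+1})$ and $\T_{n+1}(f_{n+1})$ both tend to $\T_*(f_*)$, which therefore equals $T_\infty$.

Every subsequence contains a weakly convergent one, so only connectedness remains. It holds for any relatively compact sequence with $f_{n+1}-f_n\to0$.
\end{proof}

There is one simple situation in which this already identifies the limit. It rests on the known observation that a data term can compensate for the nonconvexity of a penalty \cite{BZ,Sel}.

\begin{corollary}\label{cor:global}
Let $\A$ be injective and $\Lambda>0$. There is $\ell_0=\ell_0(\A,D,\Lambda)>0$ such that, if $\ell\le\min(\ell_0,\Lambda\alpha)$, then $f_n$ converges strongly to the unique global minimizer of $\T_*$.
\end{corollary}
\begin{proof}
There is $C>0$ with $\|Df\|^2\le\frac1{2\Lambda}\|f\|^2+C\|\A f\|^2$ for all $f$. Otherwise there would be unit vectors $u_l$ with $\A u_l\to0$, hence $u_l\rightharpoonup0$, and with $\|Du_l\|^2\ge\frac1{2\Lambda}$, although $D$ is compact. Put $\ell_0=1/C$. Since $\Reg+\frac\ell2\|D\cdot\|^2$ is convex, $\T_*$ is strongly convex and has only one stationary point.
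\end{proof}

For injective $\A$ and fixed penalty functions, this applies to the ratio preserving parameter choice of \cite[Section 2]{HRS} once the noise level is small enough.

\section{Convergence of the whole sequence}\label{sec:main}

In general the stationary points may form a continuum, and we have to exclude a drift along it. We begin with a variant of the convergence principle of \cite{ABS,FGP}. Adding the tail of the squared errors to the energy is a device from \cite{HT,CJ}.

\begin{lemma}\label{lem:KL}
Let $\T_*$ be a \L{}ojasiewicz functional, let $a,b>0$, and let $\eta_n>0$ be nonincreasing and summable. Suppose that $\T_*(h_n)<\infty$ and that, with $\Delta_n=\|h_{n+1}-h_n\|$,
\begin{align}
\T_*(h_{n+1})&\le\T_*(h_n)-a\Delta_n^2+\eta_n\Delta_n,\label{eq:a}\\
\dist\big(0,\partial\T_*(h_{n+1})\big)&\le b(\Delta_n+\eta_n).\label{eq:b}
\end{align}
If $h_{n_l}\to f_*$ and $\T_*(h_{n_l})\to\T_*(f_*)$ for a subsequence and a stationary point $f_*$, then $h_n\to f_*$.
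\end{lemma}
\begin{proof}
Put
\[
s_n=\Delta_n+\eta_n,\qquad u_n=\Big(\frac a2+\frac1{2a}\Big)\sum_{m\ge n}\eta_m^2,\qquad V_n=\T_*(h_n)-\T_*(f_*)+u_n.
\]
By \eqref{eq:a} and Young's inequality,
\[
V_n-V_{n+1}\ge\frac a2(\Delta_n^2+\eta_n^2)\ge\frac a4s_n^2 .
\]
Hence $V_n$ decreases strictly to $0$, and $s_n\to0$.

Define $\chi(r)=1/\eta_n$ for $u_{n+1}<r\le u_n$. This function is nonincreasing on $(0,u_0]$, and its integral is $(\frac a2+\frac1{2a})\sum\eta_n<\infty$. With the constants of \eqref{eq:L}, let
\[
\pi(r)=bC_*r^{-\vartheta}+\chi(r),\qquad\Psi(V)=\int_0^V\pi(r/2)\,\mathrm dr .
\]
Consider $n\ge1$ with $V_n<\min(\rho,u_0)$ and $\|h_n-f_*\|<\rho$. We claim that $\pi(V_n/2)\ge1/s_{n-1}$. If $\T_*(h_n)-\T_*(f_*)\ge V_n/2$, this follows from \eqref{eq:L} and \eqref{eq:b}. Otherwise $u_n>V_n/2$, and $\chi(V_n/2)\ge1/\eta_n\ge1/s_{n-1}$. Since $\pi$ is nonincreasing, the claim yields
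\[
2s_n\le s_{n-1}+\frac{s_n^2}{s_{n-1}}\le s_{n-1}+\frac4a\big(\Psi(V_n)-\Psi(V_{n+1})\big).
\]
Choose $N\ge1$ in the subsequence with $V_N<\min(\rho,u_0)$ and
\[
\|h_N-f_*\|+s_{N-1}+\frac4a\Psi(V_N)<\rho .
\]
If $h_N,\dots,h_m$ lie in the open ball of radius $\rho$ about $f_*$, summation gives $\sum_{n=N}^ms_n\le s_{N-1}+\frac4a\Psi(V_N)$, so $h_{m+1}$ lies in it as well. By induction $\sum s_n<\infty$, and $(h_n)_n$ is a Cauchy sequence.
\end{proof}

When $\omega_*=0$, we shall apply this lemma to an auxiliary sequence, whose errors are controlled by the following modulus. For $j\ge0$ let
\[
\mathcal C_j=\big\{(I-s_1B)\cdots(I-s_jB)D^*\psi:\ s_1,\dots,s_j\in[\theta,1/L],\ \|\psi\|\le1\big\}.
\]
With Peetre's functional $\mathcal K(s,\phi)=\inf_{u\in BV}\big(\|\phi-u\|+s\TV(u)\big)$, we set
\begin{equation}\label{eq:kappa}
\kappa_j(s)=\sup_{\phi\in\mathcal C_j}\mathcal K(s,\phi),\qquad\kappa(s)=s+\sum_{j\ge0}\kappa_j(s).
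\end{equation}
The function $\kappa$ depends only on $\A$, $\alpha$, $D$ and the interval of step sizes. We write $q=1-\theta\alpha\in(0,1)$.

\begin{lemma}\label{lem:kappa}
Each $\kappa_j$ is nondecreasing and bounded by $\|D\|q^j$. Moreover $\kappa(s)\to0$ as $s\to0$.
\end{lemma}
\begin{proof}
Monotonicity is clear. The bound follows from $\mathcal K(s,\phi)\le\|\phi\|$ and $0\le I-s_iB\le qI$. The functions $\mathcal K(s,\cdot)$ are $1$-Lipschitz and tend pointwise to $0$ as $s\to0$, because $BV$ is dense. The convergence is thus uniform on $\mathcal C_j$, which is relatively compact since $D^*$ is compact. Dominated convergence in $j$ completes the proof.
\end{proof}

In particular, every bounded operator admits positive switching functions with $\sum\kappa(\omega_n)<\infty$. We come to the main result.

\begin{theorem}\label{thm:main}
Let (H1)--(H3) hold, and let $\T_*$ be a \L{}ojasiewicz functional. Assume one of the following:
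\begin{enumerate}[label=\arabic*)]
\item $\omega_*=0$, $\sum_n\kappa(\omega_n)<\infty$, and $t_n\le1/L$ for all $n$ (for instance $\bar t\le1/L$);
\item $\omega_*>0$ and $\sum_n(\omega_n-\omega_*)<\infty$.
\end{enumerate}
Then, for every $f_0\in BV$, the sequence generated by Algorithm \ref{alg} converges strongly in $L_2(\Omega)$ to a stationary point of $\T_*$. In the cases of Theorem \ref{thm:loj}, this holds for every datum $g\in\Y$.
\end{theorem}
\begin{proof}
Fix a ball of $L_2(\Omega)$ containing the iterates. Write $\delta_n=\delta_n(r)$, where $r$ bounds $\|Df\|_\infty$ on this ball.

\emph{Case 1).} Put $M_n=I-t_nB$, and split $f_n=h_n+w_n$ by
\begin{equation}\label{eq:w}
w_0=0,\qquad w_{n+1}=M_nw_n-t_n\zeta_n .
\end{equation}
By \eqref{eq:step},
\[
f_{n+1}=M_nf_n+t_n\big(\A^*g-(1-\omega_n)\Reg_n'(f_n)\big)-t_n\zeta_n .
\]
Subtracting \eqref{eq:w} removes the TV force and leaves
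\begin{equation}\label{eq:h}
h_{n+1}=h_n-t_n\big(\T_*'(h_n)+e_n\big),\qquad e_n=(1-\omega_n)\Reg_n'(f_n)-\Reg'(h_n).
\end{equation}
Since $\|\Reg'(f_n)-\Reg'(h_n)\|\le\ell\|D\|\,\|Dw_n\|$, we have
\begin{equation}\label{eq:e}
\|e_n\|\le C\big(\omega_n+\delta_n+\|Dw_n\|\big).
\end{equation}

We next estimate $Dw_n$. The sequence $\zeta_n=v_n-\Sm_n'(f_n)$ is bounded. Writing $\phi=(\phi-u)+u$ with $u\in BV$ and using Lemma \ref{lem:basic}~4), we get
\[
|\ip{\zeta_m}{\phi}|\le C\,\mathcal K(\omega_m,\phi)\qquad\text{for all }m\text{ and all }\phi\in L_2(\Omega).
\]
For $\|\psi\|\le1$, the recursion \eqref{eq:w} therefore gives
\[
|\ip{Dw_n}{\psi}|\le\sum_{m=0}^{n-1}t_m\big|\ip{\zeta_m}{M_{m+1}\cdots M_{n-1}D^*\psi}\big|\le C\varrho_n,
\qquad\varrho_n:=\sum_{j\ge0}\kappa_j(\omega_{n-1-j}),
\]
where $\omega_m:=1$ for $m<0$. The sequence $\varrho_n$ is nonincreasing, and by Lemma \ref{lem:kappa}
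\[
\sum_{n\ge0}\varrho_n\le\|D\|\sum_{j\ge0}(j+1)q^j+\sum_{m\ge0}\kappa(\omega_m)<\infty .
\]
Thus \eqref{eq:e} yields $\|e_n\|\le\eta_n:=C(\omega_n+\delta_n+\varrho_n)+2^{-n}$, and $\eta_n$ is positive, nonincreasing and summable.

Let $\Delta_n=\|h_{n+1}-h_n\|$. From \eqref{eq:h}, the descent lemma and $\theta\le t_n\le1/L$ we obtain
\[
\T_*(h_{n+1})\le\T_*(h_n)-\frac L2\Delta_n^2+\eta_n\Delta_n,\qquad\|\T_*'(h_{n+1})\|\le\Big(L+\frac1\theta\Big)\Delta_n+\eta_n .
\]
These are \eqref{eq:a} and \eqref{eq:b}.

It remains to show that $w_n\to0$. Along any convergent subsequence of $(f_n)_n$, the gradient $\Sm_n'(f_n)$ tends to the value of $\T_*'$ at the limit, which is $0$ by Theorem \ref{thm:compact}. By relative compactness $\Sm_n'(f_n)\to0$, and hence $\zeta_n\to0$. Now $\|w_{n+1}\|\le q\|w_n\|+\|\zeta_n\|/L$ implies $w_n\to0$. So $(h_n)_n$ has the same accumulation points as $(f_n)_n$. As $\T_*$ is continuous, Lemma \ref{lem:KL} shows that $h_n$ converges to a stationary point, and so does $f_n$.

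\emph{Case 2).} As in \cite{Fest}, we rescale so as to fix the weight of $J$:
\[
\frac{\omega_*}{\omega_n}\T_n=\T_*+\mathscr E_n,\qquad\mathscr E_n=\frac{\omega_*}{\omega_n}\Sm_n-\Sm_* .
\]
On the chosen ball, $\|\mathscr E_n'\|\le\eta_n:=C(\omega_n-\omega_*+\delta_n)+2^{-n}$. Multiplying the Armijo inequality by $\omega_*/\omega_n$ gives \eqref{eq:a} for $h_n=f_n$, with $a=\omega_*\mu/\bar t$. Furthermore
\[
\frac{\omega_*}{\omega_n}r_n-\mathscr E_n'(f_{n+1})\in\partial\T_*(f_{n+1}),
\]
so that \eqref{eq:res} and $t_n\ge\theta$ give \eqref{eq:b}. Theorem \ref{thm:compact} supplies the subsequence required in Lemma \ref{lem:KL}.
\end{proof}

The estimate of $Dw_n$ does not depend on the point at which the TV force is evaluated. It therefore also applies to the explicit iteration of \cite{HRS}, whenever this is defined in $L_2(\Omega)$.

\begin{corollary}\label{cor:explicit}
Let (H1)--(H3) hold with $\sum\kappa(\omega_n)<\infty$, and let $\T_*$ be a \L{}ojasiewicz functional. Then every bounded sequence with
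\[
f_{n+1}=f_n-t_n\big(\Sm_n'(f_n)+\zeta_n\big),\qquad\zeta_n\in\partial(\omega_nJ)(f_n),\qquad t_n\in[\theta,1/L],
\]
converges weakly to a stationary point of $\T_*$.
\end{corollary}
\begin{proof}
We have $\omega_*=0$, and the $\zeta_n$ are bounded. Define $w_n$ and $h_n$ by \eqref{eq:w}. As above, both sequences are bounded, $Dw_n\to0$, and \eqref{eq:a}, \eqref{eq:b} hold. Since $D$ is injective, $w_n\rightharpoonup0$. Since $\T_*\ge0$, \eqref{eq:a} gives $\Delta_n\to0$, and \eqref{eq:b} gives $\T_*'(h_n)\to0$. Hence $h_n=B^{-1}\big(\T_*'(h_n)+\A^*g-\Reg'(h_n)\big)$ is relatively compact with stationary accumulation points, and Lemma \ref{lem:KL} applies.
\end{proof}

\section{Application to computerized tomography and denoising}\label{sec:ct}

\subsection{The modulus of the Radon transform}

For $d=2$, the model of CT is the Radon transform $\A:L_2(\Omega)\to L_2(S^1\times\R)$, which integrates $f$ along straight lines. We use two standard facts \cite[Chapter II]{Natterer}.
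\begin{enumerate}[label=(R\arabic*)]
\item $\A^*\A f=2|x|^{-1}*f$ on $\Omega$. The corresponding Fourier multiplier is $4\pi/|\xi|$, so $\A^*\A$ is bounded from $L_2(\Omega)$ into $H^1(\Omega)$.
\item If $b\in H^{1/2}(\R^2)$ is supported in a fixed ball, the inversion formula gives $g$ with $\A^*g=b|_\Omega$ and $\|g\|\le C\|b\|_{H^{1/2}}$.
\end{enumerate}

\begin{proposition}\label{prop:linear}
We have $\kappa(s)\le Cs$ in each of the following cases:
\begin{enumerate}[label=\arabic*)]
\item $\TV(\A^*\A\phi)\le C\|\phi\|$ for all $\phi\in L_2(\Omega)$;
\item $\A^*\A$ is the multiplication by a function in $BV\cap L_\infty(\Omega)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\|\psi\|\le1$, $\phi_0=D^*\psi$ and $\phi_{j}=(I-s_jB)\phi_{j-1}$ with $s_j\in[\theta,1/L]$. Then $\|\phi_0\|_{C^1}\le C$ and $\|\phi_j\|\le Cq^j$. In case 2) we also have $\|\phi_j\|_\infty\le Cq^j$. In both cases, using the product rule in $BV$ for the second,
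\[
\TV(\phi_{j+1})\le q\TV(\phi_j)+Cq^j .
\]
Hence $\TV(\phi_j)\le C(j+1)q^j$, and $\kappa_j(s)\le Cs(j+1)q^j$.
\end{proof}

Case 1) contains CT, by (R1), and convolution with a kernel in $BV(\R^d)$. Case 2) contains denoising, where $\A=I$, and inpainting with a mask of finite perimeter. For all these problems, the condition on the weights in Theorem \ref{thm:main}~1) is $\sum\omega_n<\infty$. It admits sigmoids decaying exponentially to zero, and also weights as large as $1/(n\log^{a}n)$ with $a>1$.

\subsection{Necessity of the conditions on the switching function}

Take $K=1$ and the fixed double-well penalty
\begin{equation}\label{eq:well}
P_n(y)=P(y)=\gamma\Big(1-\tfrac12|y|^2+(|y|-1)_+^2\Big),\qquad\gamma>0 .
\end{equation}
It equals $\frac\gamma2(|y|-2)^2$ for $|y|\ge1$, and so favours edges of magnitude $2$. It satisfies (H2) and (H3) with $\ell=\gamma$.

\begin{theorem}\label{thm:sharp}
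Let $\beta,\sigma_1>0$ and $\varepsilon\ge0$, and let (H1) hold with $\omega_*=0$ and $\omega_n>0$ for all $n$. Consider the following statement about Algorithm \ref{alg} with the penalty \eqref{eq:well}:
\begin{itemize}
\item[$(*)$] for every $f_0\in BV$ and $\bar t\le1/L$ there is $g\in\Y$ such that $\T_*$ is a convex \L{}ojasiewicz functional, but $(f_n)_n$ does not converge, even weakly.
\end{itemize}
\begin{enumerate}[label=\arabic*)]
\item Let $\A$ be the identity, or the Radon transform with $d=2$, and let $\alpha>0$. If $\sum\omega_n=\infty$, then $(*)$ holds for $\gamma=\|DB^{-1/2}\|^{-2}$.
\item However fast $\omega_n$ decays, $(*)$ holds for some $\alpha,\gamma>0$ and some bounded invertible operator $\A$ on $L_2(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:sharp}.
\end{proof}

Combining Theorems \ref{thm:main} and \ref{thm:sharp} with Proposition \ref{prop:linear}, we obtain the threshold.

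\begin{corollary}\label{cor:threshold}
Let $\A$ be the identity or the planar Radon transform, and let (H1) hold with $\omega_*=0$. The following are equivalent:
\begin{enumerate}[label=\arabic*)]
\item $\sum\omega_n<\infty$;
\item Algorithm \ref{alg} with $\bar t\le1/L$ converges strongly for all initial values, data and penalties such that (H2) and (H3) hold and $\T_*$ is a \L{}ojasiewicz functional.
\end{enumerate}
\end{corollary}

\subsection{Discussion}

By Theorem \ref{thm:sharp}~2), the \L{}ojasiewicz inequality and a decay rate for $\omega_n$ do not by themselves imply convergence, even when $\T_*$ is convex. Some link between $\A$ and the total variation, such as \eqref{eq:kappa}, is indispensable.

Two questions remain open. First, the diffusion function of \eqref{eq:well} changes sign, and we do not know whether summability is necessary within the smaller classes of analytic penalties or of positive diffusion functions. Second, the Radon transform does not satisfy the range condition of Theorem \ref{thm:loj}~2). For CT with $\omega_*>0$, Theorem \ref{thm:compact} and Corollary \ref{cor:global} apply, but the \L{}ojasiewicz property in Theorem \ref{thm:main} remains a hypothesis.

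\begin{thebibliography}{99}
\bibitem{AV} R.~Acar and C.~R. Vogel, \emph{Analysis of bounded variation penalty methods for ill-posed problems}, Inverse Problems, 10 (1994), pp.~1217--1229.
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.
\bibitem{ACC} H.~Attouch, A.~Cabot, and M.-O. Czarnecki, \emph{Asymptotic behavior of nonautonomous monotone and subgradient evolution equations}, arXiv:1601.00767.
\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.
\bibitem{BZ} A.~Blake and A.~Zisserman, \emph{Visual Reconstruction}, MIT Press, 1987.
\bibitem{Cabot} A.~Cabot, \emph{Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization}, SIAM J. Optim., 15 (2005), pp.~555--572.
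\bibitem{CLMC} F.~Catt\'e, P.-L. Lions, J.-M. Morel, and T.~Coll, \emph{Image selective smoothing and edge detection by nonlinear diffusion}, SIAM J. Numer. Anal., 29 (1992), pp.~182--193.
\bibitem{Chill} R.~Chill, \emph{On the \L{}ojasiewicz--Simon gradient inequality}, J. Funct. Anal., 201 (2003), pp.~572--601.
\bibitem{CJ} R.~Chill and M.~A. Jendoubi, \emph{Convergence to steady states in asymptotically autonomous semilinear evolution equations}, Nonlinear Anal., 53 (2003), pp.~1017--1039.
\bibitem{FM} P.~M.~N. Feehan and M.~Maridakis, \emph{\L{}ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces}, J. Reine Angew. Math., 765 (2020), pp.~35--67.
\bibitem{FKD} P.~Fernsel, \v{Z}.~Kereta, and A.~Denker, \emph{Convergence properties of score-based models for linear inverse problems using graduated optimisation}, arXiv:2404.18699.
\bibitem{Fest} J.-B. Fest, T.~Heikkil\"a, I.~Loris, S.~Martin, L.~Ratti, S.~Rebegoldi, and G.~Sarnighausen, \emph{On a fixed-point continuation method for a convex optimization problem}, arXiv:2212.12256.
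\bibitem{FGP} P.~Frankel, G.~Garrigos, and J.~Peypouquet, \emph{Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates}, J. Optim. Theory Appl., 165 (2015), pp.~874--900.
\bibitem{Gerhardt} C.~Gerhardt, \emph{Global regularity of the solutions to the capillarity problem}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 3 (1976), pp.~157--175.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{HRS} B.~N. Hahn, G.~Rigaud, and R.~Schm\"ahl, \emph{A class of regularizations based on nonlinear isotropic diffusion for inverse problems}, arXiv:2108.10662.
\bibitem{HT} S.-Z. Huang and P.~Tak\'a\v{c}, \emph{Convergence in gradient-like systems which are asymptotically autonomous and analytic}, Nonlinear Anal., 46 (2001), pp.~675--698.
\bibitem{Meyer} Y.~Meyer, \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}, AMS, 2001.
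\bibitem{Natterer} F.~Natterer, \emph{The Mathematics of Computerized Tomography}, SIAM, 2001.
\bibitem{PM} P.~Perona and J.~Malik, \emph{Scale-space and edge detection using anisotropic diffusion}, IEEE Trans. Pattern Anal. Mach. Intell., 12 (1990), pp.~629--639.
\bibitem{ROF} L.~I. Rudin, S.~Osher, and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.
\bibitem{Rupp} F.~Rupp, \emph{On the \L{}ojasiewicz--Simon gradient inequality on submanifolds}, arXiv:1907.09292.
\bibitem{Sel} I.~Selesnick, \emph{Sparse regularization via convex analysis}, IEEE Trans. Signal Process., 65 (2017), pp.~4481--4494.
\bibitem{Tao} M.~Tao, \emph{Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework}, arXiv:2609.28306.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:loj}}\label{app:loj}

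We use the \L{}ojasiewicz--Simon inequality in the following form \cite{Chill,FM}. Let $F$ be real analytic near a critical point $x_*$ in a Hilbert space, and let $F''(x_*)$ be Fredholm of index zero. Then $|F(x)-F(x_*)|^\vartheta\le C\|F'(x)\|$ near $x_*$, for some $\vartheta\in[\frac12,1)$.

The map $y\mapsto\int_\Omega P(y)$ is analytic on $C(\overline\Omega,\R^{dK})$, because $P$ extends holomorphically to a complex neighbourhood of each compact set.

\medskip\noindent
1) Here $\T_*$ is analytic on $L_2(\Omega)$. Its Hessian $B+D^*\nabla^2P(Df)D$ is a compact perturbation of an invertible operator, so the inequality applies.

\medskip\noindent
2) The area functional is analytic in strong topologies, see e.g.\ \cite{Rupp}, but it is not even continuous on $L_2(\Omega)$. We therefore pass to a Lagrangian by Fenchel duality. Fix an integer $m>d/2$ and put
\begin{gather*}
Z=\Y\times H^m(\Omega,\R^{dK}),\qquad\DD f=(\A f,Df)\in Z,\\
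\Phi=\frac\alpha2\|\cdot\|^2+\omega_*J,\qquad\Gamma(y_0,y_1)=\frac12\|y_0-g\|^2+(1-\omega_*)\int_\Omega P(y_1).
\end{gather*}
Then $\T_*=\Phi+\Gamma\circ\DD$, and $\Gamma$ is analytic on $Z$. By the range condition, the smoothness of the Gaussian and the closed graph theorem, $\DD^*:Z\to C^2(\overline\Omega)$ is bounded. In particular $\DD$ is compact. The conjugate $\Phi^*$ is differentiable on $L_2(\Omega)$, and its gradient $U=(\partial\Phi)^{-1}$ is $\alpha^{-1}$-Lipschitz.

\emph{Analyticity of $U$.} Consider the Neumann problem
\begin{equation}\label{eq:cap}
\alpha f-\omega_*\beta\divergence\frac{\nabla f}{\sqrt{\varepsilon+|\nabla f|^2}}=h\quad\text{in }\Omega,\qquad\partial_{\mathbf n}f=0\quad\text{on }\partial\Omega .
\end{equation}
Any solution $f\in C^2(\overline\Omega)$ equals $U(h)$. Indeed, the $C^1$ field $X=\nabla f/\sqrt{\varepsilon+|\nabla f|^2}$ is tangent to $\partial\Omega$. Multiplying it by cutoff functions of $k\dist(\cdot,\partial\Omega)$ gives admissible fields in \eqref{eq:J}, whose divergences stay bounded and tend pointwise to $\divergence X$ as $k\to\infty$. Hence
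\[
J(\phi)\ge\beta\int_\Omega\Big(-\phi\divergence X+\sqrt{\varepsilon(1-|X|^2)}\Big)
\]
for all $\phi$, with equality for $\phi=f$. Thus $-\beta\divergence X\in\partial J(f)$.

For the unknown $f/\sqrt\varepsilon$, \eqref{eq:cap} is the capillarity problem with positive gravity and contact angle $\pi/2$. By \cite{Gerhardt}, for $h\in C^2(\overline\Omega)$ on a smooth bounded domain it has a solution in $C^{2,a}(\overline\Omega)$, for some $a\in(0,1)$. The left-hand side of \eqref{eq:cap} is an analytic map from $\{f\in C^{2,a}(\overline\Omega):\partial_{\mathbf n}f=0\}$ to $C^{0,a}(\overline\Omega)$. Its derivative is uniformly elliptic with zeroth-order coefficient $\alpha>0$, and so is an isomorphism by Schauder theory \cite[Theorem 6.31]{GT}. By the analytic inverse function theorem, $U$ is analytic on a $C^{0,a}$-neighbourhood of each $h\in C^2(\overline\Omega)$.

It follows that $z\mapsto\Phi^*(\DD^*z)$ has the analytic gradient $\DD U(\DD^*z)$ on $Z$. It is therefore analytic, with compact Hessian.

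\emph{The Lagrangian.} Let
\[
\mathscr L(y,z)=\Gamma(y)+\ip zy-\Phi^*(\DD^*z),\qquad\mathscr L'(y,z)=\big(\Gamma'(y)+z,\ y-\DD U(\DD^*z)\big).
\]
This function is analytic on $Z\times Z$. Its Hessian is a compact perturbation of the invertible operator $\left(\begin{smallmatrix}\Gamma''&I\\I&0\end{smallmatrix}\right)$.

Given $f$ and $r\in\partial\T_*(f)$, put $y=\DD f$, $z=-\Gamma'(y)$ and $\hat f=U(\DD^*z)$. Then $r+\DD^*z\in\partial\Phi(f)$, so $\|f-\hat f\|\le\|r\|/\alpha$. Consequently
\begin{gather*}
\|\mathscr L'(y,z)\|=\|\DD(f-\hat f)\|\le C\|r\|,\\
0\le\T_*(f)-\mathscr L(y,z)=\Phi(f)-\Phi(\hat f)-\ip{\DD^*z}{f-\hat f}\le\ip r{f-\hat f}\le\|r\|^2/\alpha .
\end{gather*}
Taking $r=0$, we see that a stationary point $f_*$ gives a critical point of $\mathscr L$ with value $\T_*(f_*)$. The pair $(y,z)$ depends continuously on $f\in L_2(\Omega)$. For $f$ near $f_*$, the \L{}ojasiewicz--Simon inequality for $\mathscr L$ thus yields
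\[
\T_*(f)-\T_*(f_*)\le C\|r\|^{1/\vartheta}+\|r\|^2/\alpha .
\]
Since $1/\vartheta\le2$, this gives the bound in \eqref{eq:L} for $\|r\|\le1$. For $\|r\|>1$ it is trivial once $\rho\le1\le C_*$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In both parts we shall arrange that $Q=B-\gamma D^*D$ is positive semidefinite with kernel $N\ne\{0\}$. As a compact perturbation of $B$, it then has a finite-dimensional kernel and is coercive on $N^\perp$. Let $\Pi$ be the orthogonal projection onto $N$, and let $\Y_0=\{g\in\Y:\A^*g\perp N\}$. For $g\in\Y_0$, let $f^g\in N^\perp$ solve $Qf^g=\A^*g$. We take $g$ in an open ball $\mathcal B$ about $0$ in $\Y_0$, so small that $\|Df^g\|_\infty\le\frac14$.

\medskip\noindent\emph{Step 1: the limit functional.} For $g\in\mathcal B$,
\begin{equation}\label{eq:E}
E(f):=\T_*(f)-\min\T_*=\frac12\ip{Q(f-f^g)}{f-f^g}+\gamma\int_\Omega(|Df|-1)_+^2 .
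\end{equation}
So $\T_*$ is convex, and its stationary points form the set
\[
\M_g=\{f\in f^g+N:\|Df\|_\infty\le1\}.
\]
To verify \eqref{eq:L}, let $f$ range over a bounded set. Write $f=f^g+u+w$ with $u\in N$ and $w\perp N$, and put $m=(\|Df\|_\infty-1)_+$. Then $E(f)\ge c\|w\|^2$. The fields $Df$ are uniformly Lipschitz, so $|Df|-1\ge m/2$ on a subset of $\Omega$ of measure at least $cm^d$. Hence also $E(f)\ge cm^{d+2}$.

We have $\|D(f^g+u)\|_\infty\le1+m'$ with $m'=m+C\|w\|$. Since $\|Df^g\|_\infty\le\frac12$, convexity of the norm gives $f^g+u/(1+2m')\in\M_g$. Therefore
\[
\dist(f,\M_g)\le\|w\|+2m'\|u\|\le CE(f)^{1/(d+2)} .
\]
By convexity $E(f)\le\|\T_*'(f)\|\dist(f,\M_g)$, and \eqref{eq:L} follows with $\vartheta=\frac{d+1}{d+2}$.

\medskip\noindent\emph{Step 2: an estimate along the iterates.} We have $\T_n=\T_*+\omega_nW$ with $W=J-\Reg$. The functional $\Sm_n$ is convex, being a convex combination of $\T_*$ and $\frac12\|\A\cdot-g\|^2+\frac\alpha2\|\cdot\|^2$. As $t_n=\bar t\le1/L$, the proximal gradient inequality \cite[Lemma 2.3]{BT}, whose proof is the same in Hilbert spaces, gives
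\[
2\bar t\,\big(\T_n(f_{n+1})-\T_n(\bar f)\big)\le\|f_n-\bar f\|^2-\|f_{n+1}-\bar f\|^2\qquad(\bar f\in BV).
\]
For $\bar f\in\M_g\cap BV$, summation yields
\begin{equation}\label{eq:fejer}
\sup_{m}\ \sum_{n=0}^m\Big(E(f_{n+1})+\omega_n\big(W(f_{n+1})-W(\bar f)\big)\Big)<\infty .
\end{equation}

\medskip\noindent\emph{Step 3: reduction to a density statement.} It suffices to find a continuous linear form $\lambda$ on $L_2(\Omega)$ and $c>0$ such that, for each sign,
\begin{equation}\label{eq:dense}
\big\{g\in\mathcal B:\ \liminf_n\,\big(\pm\lambda(f_n)\big)<-c\big\}\quad\text{is dense in }\mathcal B .
\end{equation}
Indeed, the step size is constant, so each $f_n$ depends continuously on $g$. The sets $\{g\in\mathcal B:\pm\lambda(f_n)<-c\text{ for some }n\ge m\}$ are then open and dense, for both signs and all $m$. By Baire's theorem they have a common point $g$, and for this datum $\lambda(f_n)$ diverges.

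\medskip\noindent\emph{Step 4: proof of 1).} The number $1/\gamma$ is the largest eigenvalue of the compact operator $B^{-1/2}D^*DB^{-1/2}$. Thus $Q\ge0$ and $N\ne\{0\}$. We need three further facts.
\begin{enumerate}[label=(\roman*)]
\item \emph{$N\subset H^1(\Omega)$, and $f^g\in H^1(\Omega)$ for a dense set of $g\in\Y_0$.} Indeed, $Q\phi\in H^1$ implies $\phi\in H^1$, directly for the identity and by (R1) for CT. Smooth compactly supported data satisfy $\A^*g\in H^1$. They form a dense subspace of $\Y$, whose intersection with the closed finite-codimensional subspace $\Y_0$ is dense in $\Y_0$.
\item \emph{Each $b\in C^{0,2/3}(\overline\Omega)$ equals $\A^*g$ for some $g$ with $\|g\|\le C\|b\|_{C^{0,2/3}}$.} For the identity this is clear. For CT, extend $b$ to a compactly supported $C^{0,2/3}$ function, which lies in $H^{1/2}(\R^2)$, and use (R2).
\item \emph{$N$ contains no nonzero constant.} Otherwise $B1=\gamma D^*D1$ would be the restriction of an analytic function on $\R^d$ that vanishes at infinity. For the identity this is impossible, as $B1=1+\alpha$. For CT, (R1) and the divergence theorem show that the Laplacian of $B1$ at $x\in\Omega$ is $-2\int_{\R^2\setminus\Omega}|x-y|^{-3}\mathrm dy$, which is unbounded near $\partial\Omega$.
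\end{enumerate}

By (iii), some $u_0\in N$ has a nonzero partial derivative, say $\partial_1u_0$. There is a polynomial $\chi\ne0$ with $\int_\Omega\sgn(\chi)\,\partial_1u_0\ne0$. If $\chi=1$ does not work, take $\chi=R^2-|x-x_0|^2$ for a ball $\{|x-x_0|<R\}\subset\Omega$ on which $\partial_1u_0$ has nonzero integral. Define
\[
\lambda(f)=\frac\beta2\int_\Omega\sgn(\chi)\,\partial_1(\Pi f).
\]
A suitable small multiple $u_1$ of $u_0$ satisfies
\[
\|Du_1\|_\infty\le\tfrac12,\qquad\lambda(u_1)+\tfrac\gamma2\|Du_1\|^2=:-4c<0 .
\]
The set $\mathcal U=\{u\in N:\|Du\|_\infty\le2\}$ is compact. We shrink $\mathcal B$ so that $\gamma|\ip{Df^g}{Du}|\le c$ for all $g\in\mathcal B$ and $u\in\mathcal U$.

We now perturb the data so that $J$ becomes almost linear along $N$. Let $\varsigma$ be a continuous $1$-periodic function with slope $1$ on $(0,\frac34)$ and slope $-3$ on $(\frac34,1)$. For integers $\nu\ge1$ put
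\[
\phi_\nu(x)=\nu^{-3/4}\chi(x)\,\varsigma(\nu x_1).
\]
Then $\phi_\nu\to0$ in $C^{0,2/3}(\overline\Omega)$. Applying (ii) to $\alpha\phi_\nu-\gamma D^*D\phi_\nu$ and adding $\A\phi_\nu$, we find $g_\nu\to0$ with $\A^*g_\nu=Q\phi_\nu$. In particular $g_\nu\in\Y_0$.

Fix a sign and $g\in\mathcal B$ with $f^g\in H^1(\Omega)$, and put $F_\nu=f^g\pm\phi_\nu$. We claim that
\begin{equation}\label{eq:saw}
J(F_\nu+u)-J(F_\nu)\to\pm\lambda(u)\qquad\text{uniformly for }u\in\mathcal U .
\end{equation}
At almost every $x$, we have $\nabla F_\nu=a_\nu\mathbf e_1+O(1)$, where $a_\nu=\pm\nu^{1/4}\chi(x)\varsigma'(\nu x_1)$ satisfies $|a_\nu|\to\infty$. Hence
\[
\sqrt{\varepsilon+|\nabla F_\nu+\nabla u|^2}-\sqrt{\varepsilon+|\nabla F_\nu|^2}-\sgn(a_\nu)\,\partial_1u\to0
\]
almost everywhere, and this expression is dominated by $2|\nabla u|$. By periodicity, $\sgn(a_\nu)$ converges weakly-$*$ in $L_\infty(\Omega)$ to $\pm\frac12\sgn\chi$. This proves \eqref{eq:saw} for each $u$. The convergence is uniform because the left-hand sides are equi-Lipschitz on $N$.

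Take $\nu$ so large that $\tilde g=g\pm g_\nu\in\mathcal B$ and $\|DF_\nu\|_\infty\le\frac12$. Since $f^{\tilde g}+N=F_\nu+N$, the set $\M_{\tilde g}$ lies in $F_\nu+\mathcal U$ and contains $F_\nu$ and $\bar f=F_\nu\pm u_1$. On $\M_{\tilde g}$ we have $W=J+\frac\gamma2\|D\cdot\|^2-\gamma|\Omega|$. Thus \eqref{eq:saw} gives, uniformly for $F_\nu+u\in\M_{\tilde g}$,
\begin{equation}\label{eq:Wexp}
W(F_\nu+u)-W(F_\nu)=\pm\lambda(u)+\frac\gamma2\|Du\|^2+\gamma\ip{Df^g}{Du}+o(1).
\end{equation}

Now run the algorithm with the datum $\tilde g$. We argue as for the selection principle in \cite{Cabot}. Since $\sum\omega_n=\infty$, \eqref{eq:fejer} implies $\liminf W(f_n)\le W(\bar f)$. By Theorem \ref{thm:compact} and the lower semicontinuity of $W$, some accumulation point $F_\nu+u\in\M_{\tilde g}$ satisfies $W(F_\nu+u)\le W(\bar f)$. Applying \eqref{eq:Wexp} to both points yields
\[
\pm\lambda(u)\le-4c+2c+o(1).
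\]
Moreover $\lambda(F_\nu)=\pm\lambda(\phi_\nu)\to0$. For large $\nu$ we conclude that $\pm\lambda(F_\nu+u)<-c$, so $\tilde g$ belongs to the set in \eqref{eq:dense}. As $\tilde g\to g$, the density follows from (i).

\medskip\noindent\emph{Step 5: proof of 2).} By 1) with $\A=I$, we may assume that $\sum\omega_n<\infty$. The functions
\[
m_n(u)=\inf_{\phi\in BV}\big(\|u-\phi\|^2+\omega_n\TV(\phi)\big)
\]
are continuous, convex and even on $L_2(\Omega)$, and
\begin{equation}\label{eq:scale}
m_n(au)\ge\min(a^2,|a|)\,m_n(u)\qquad(a\in\R).
\end{equation}

We claim that $\sum m_n(u)=\infty$ for some $u$. Otherwise, by Baire's theorem, the sum is bounded on some ball. By symmetry and convexity it is then bounded on a ball $\{\|u\|\le R\}$. If $z\in C^1_c(\Omega,\R^d)$ and $|z|\le\omega_n/2$, then $2\ip{\divergence z}{\phi}\le\omega_n\TV(\phi)$, and so $m_n(\divergence z)=\|\divergence z\|^2$. Take $z_\nu$ to be a multiple of $\chi(x)\sin(\nu x_1)\mathbf e_1$, with a fixed $0\ne\chi\in C_c^\infty(\Omega)$, normalized by $\|\divergence z_\nu\|=R$. Then $\|z_\nu\|_\infty\to0$. As all $\omega_n$ are positive, $\sum_nm_n(\divergence z_\nu)\to\infty$, a contradiction.

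By \eqref{eq:scale} and the injectivity of $D$, we may normalize this $u$ by $\|Du\|_\infty=\frac12$. Let $N=\R u$ and $\gamma=1$. The operator $D^*D+I-\Pi$ is nonnegative, injective and a compact perturbation of $I$. It is therefore at least $2\alpha I$ for some $\alpha>0$. Put
\[
\A=(D^*D+I-\Pi-\alpha I)^{1/2},\qquad\lambda(f)=\ip fu/\|u\|^2 .
\]
Then $\A$ is invertible, $Q=I-\Pi$, and $g\mapsto f^g=\A g$ is an isomorphism from $\Y_0$ onto $N^\perp$.

Fix a sign. The dense subspace $BV$ meets the hyperplane $N^\perp\mp u$ in a dense subset. Hence $\bar f=f^g\mp u$ lies in $\M_g\cap BV$ for a dense set of $g\in\mathcal B$. For such $g$, write $f_{n+1}-\bar f=a_nu+w_n$ with $w_n\perp u$. By \eqref{eq:E} and the boundedness of the iterates,
\[
E(f_{n+1})\ge\tfrac12\|w_n\|^2,\qquad W(f_{n+1})-W(\bar f)\ge\beta\TV(a_nu+w_n)-C .
\]
As $\sum\omega_n<\infty$, \eqref{eq:fejer} gives
\[
\sum_nm_n(a_nu)\le\sum_n\big(\|w_n\|^2+\omega_n\TV(a_nu+w_n)\big)<\infty .
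\]
In view of \eqref{eq:scale} and $\sum m_n(u)=\infty$, this forces $\liminf|a_n|=0$. Since $\pm\lambda(f_{n+1})=-1\pm a_n$, we obtain \eqref{eq:dense} with $c=\frac12$. \qed

\end{document}
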